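\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\pa}{\mathrm{par}}

\title{\textbf{Reconstructing a Randomly Grown\\ Directed Acyclic Graph Using Path Queries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, the number of \emph{path queries} needed to reconstruct the transitive reduction of a randomly grown directed acyclic graph, with high probability.
The $n$ nodes arrive in an unknown order, and each one picks $d$ earlier nodes as parents, for a fixed $d\ge2$.
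The answer is $n^{2-2/d}$ for uniform attachment and $n^{2-3/(d+1)}$ for Barab\'asi--Albert attachment.
In particular, for $d=2$ both models are reconstructed with a near-linear number of queries, although worst-case graphs of indegree two require $\Omega(n^2)$.
We also obtain the exact exponent for affine preferential attachment with any positive offset, and for power-law attachment with a bounded random number (at least two) of picks per node.
In all these models, a near-linear number of queries recovers all but a vanishing fraction of the edges, with no false edges.
The upper bounds come from one polynomial-time algorithm that never errs.
The lower bounds hold even if the arrival order is known.
\end{abstract}

\section{Introduction}

Many directed networks are formed one node at a time.
A document is derived from earlier documents, a hybrid species descends from earlier species, and a new gene falls under the control of existing ones.
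An experiment on two nodes can often tell whether the first has influenced the second, but not whether the influence is direct.
Wang and Honorio~\cite{WH} modeled such an experiment as a \emph{path query}, which reveals whether a directed path leads from one given node to another.
They reconstructed rooted trees of $n$ nodes and degree $\Delta$ with $\O(\Delta n\log^2n)$ queries, and showed that general directed acyclic graphs require $\Omega(n^2)$.
They asked for other families that admit near-linear reconstruction, and suggested graphs of bounded treewidth or bounded arboricity.

Later work has stayed close to trees.
For trees of constant degree, $\O(n\log n)$ queries suffice~\cite{AGMO,RY}, and a lower bound with a better dependence on the degree appears in~\cite{BG}.
The use of interventions to answer path queries in causal networks is studied in~\cite{BH}.
Janardhanan and Reyzin~\cite{JR} showed that a single edge added to a bounded-degree tree can force $\Omega(n^2)$ queries.
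Thus, bounds on treewidth and arboricity are of no help in the worst case.
Afshar and Goodrich~\cite{AG} gave tight bounds for a bounded-degree tree plus one edge in terms of its height.
They also gave algorithms for multitrees, in which there is at most one directed path between any two nodes.
For general graphs, poset sorting~\cite{DKMRV} uses $\O(n(\text{width}+\log n))$ queries, which is quadratic as soon as a constant fraction of the nodes have no children.

This leaves open whether the quadratic barrier is typical of sparse networks, or only of specially built ones.
We settle this for the standard models of growing networks, namely uniform attachment~\cite{DJ} and preferential attachment~\cite{Price,BA}.
These graphs have bounded arboricity.
They also have linear width and linearly many more edges than a tree, and under preferential attachment they have hubs of polynomial degree.
To our knowledge, no subquadratic algorithm was known for any of them with $d\ge2$ parents per node.

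The closest work in spirit is that of Mathieu and Zhou~\cite{MZ}, who reconstruct random regular \emph{undirected} graphs from \emph{distance} queries.
We borrow their plan of querying a few landmarks first, and then the pairs that the landmarks fail to exclude.
Excluding a pair by comparing sketches of ancestor sets is also a known device for indexing a given graph~\cite{SZWY}.
In our setting, a uniformly chosen landmark almost always answers ``no'', and many non-adjacent pairs survive every landmark.
On the probabilistic side, the number of ancestors of a node was determined by Janson~\cite{Janson} for uniform attachment (see also~\cite{Burghart}), and by Janson and Lo~\cite{JL} for preferential attachment.
Our scale $T$ below is the one they found, and our Lemma~\ref{lem:ancestors} follows their comparison with a branching process.

We prove upper and lower bounds that match up to polylogarithmic factors.
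All model parameters are fixed as $n$ grows, and the goal is to recover the transitive reduction exactly, with probability tending to one.
The main cases are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\hline
Attachment & Picks per node & Number of queries \\
\hline
uniform & $d\ge2$ & $n^{2-2/d}$ \\
Barab\'asi--Albert & $d\ge2$ & $n^{2-3/(d+1)}$ \\
proportional to outdegree $+\,\alpha$, for $\alpha>0$ & $d\ge2$ & $n^{2-\frac{\min\{d+2\alpha,\,(d+1)\alpha\}}{d(\alpha+1)}}$ \\
uniform & random, with mean $\mu$ & $n^{2-1/\mu}$ \\
\hline
\end{tabular}
\end{center}

\noindent
In the last row, the number of picks has support $\{d_0,\dots,d\}$ with $2\le d_0<d$.
For $d=2$, the first two rows give near-linear families of the kind requested in~\cite{WH}, in the average-case sense.
For $d\ge3$, exact reconstruction costs polynomially more than $n$ and polynomially less than $n^2$.
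We show that the superlinear cost is due to a vanishing fraction of the edges, since all the others can be found with a near-linear number of queries.

\section{Preliminaries} \label{sec:prelims}

In this section, we define the queries and the random graphs.
We write $[t]=\{1,\dots,t\}$.
In a directed acyclic graph, $\An(v)$ is the set of ancestors of $v$, and $\De(R)$ is the set of nodes that have an ancestor in $R$.
Every node counts as its own ancestor.

\begin{definition}
A \emph{path query} $Q(u,v)$ returns $1$ if $u\in\An(v)$, and $0$ otherwise.
A parent $u$ of $v$ is \emph{essential} if no third node lies on a directed path from $u$ to $v$.
To \emph{reconstruct} a graph is to output the essential parents of every node, that is, its transitive reduction.
\end{definition}

The transitive reduction and the table of all query answers determine each other, so no algorithm can learn more.
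Next, we define a model that underlies all of our results.

\begin{definition}
Let $\gamma\in(0,1]$.
Positive weights $w_1,w_2,\dots$ with partial sums $W_t=w_1+\dots+w_t$ are \emph{$\gamma$-regular} if $W_t/t^\gamma$ converges to a positive finite limit and $w_t=\O(t^{\gamma-1}\log(t+1))$.
\end{definition}

\begin{definition} \label{def:growth}
Fix $\gamma$-regular weights, integers $2\le d_0\le d$, and a random variable $D$ with support exactly $\{d_0,\dots,d\}$ and mean $\mu$.
In the \emph{growth model}, each node $t=2,\dots,n$ draws an independent copy of $D$ and makes that many independent \emph{picks}.
A pick equals $v\in[t-1]$ with probability $w_v/W_{t-1}$, and it creates the edge $(v,t)$.
Repeated edges are merged.
\end{definition}

Uniform attachment is the case $w_t=1$ and $\gamma=1$.
Power-law attachment is the case $w_t=t^{\gamma-1}$.
We use arrival times as node names in the analysis only, and our algorithm does not see them.

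\begin{definition}
In \emph{preferential attachment} with parameters $d\ge2$ and $\alpha>0$, each node $t\ge2$ makes $d$ picks, one after another.
A pick equals $v\in[t-1]$ with probability proportional to $\alpha$ plus the number of earlier picks of $v$.
\end{definition}

The choice $\alpha=d$ is the Barab\'asi--Albert rule of attachment proportional to degree, up to the convention for the first node.
Preferential attachment reduces to the growth model through its P\'olya urn representation.
This fact is known~\cite{BBCS,Sen}, and we include a short proof for our conventions.

\begin{lemma} \label{lem:polya}
Preferential attachment has the same law as the growth model with $d_0=d$ and a random weight sequence, which does not depend on $n$ and is almost surely $\gamma$-regular for $\gamma=\alpha/(d+\alpha)$.
\end{lemma}

All proofs are in Appendix~\ref{sec:proofs}.
Our bounds are stated in terms of the quantities
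\[
\kappa=\gamma(\mu-1),\qquad \nu=\frac{\kappa}{1+\kappa},\qquad T=n^\nu,\qquad q=\Big(\frac Tn\Big)^{\gamma},\qquad \Phi=\max\{T,\,nq^{d_0}\}.
\]
Informally, a typical node has a set $A$ of about $T$ ancestors, and a late pick lands in $A$ with probability about $q$.
About $\Phi$ nodes lie outside $A$ and have all their parents in $A$.
We will show that the query complexity is, up to polylogarithmic factors,
\begin{equation} \label{eq:N}
N=
\begin{cases}
nq\Phi=n^{2-\frac{\gamma+\min\{1,\gamma d\}}{1+\kappa}} & \text{if } d_0=d,\\[4pt]
n\Phi=n^{2-\frac{\min\{1,\gamma d_0\}}{1+\kappa}} & \text{if } d_0<d.
\end{cases}
\end{equation}

\section{Algorithm} \label{sec:algorithm}

In this section, we describe our algorithm and state its cost.
The pseudocode is in Appendix~\ref{sec:algorithms}.
The inputs are the node set, the indegree bound $d$, and a sample size $m$.

The first step is to find useful landmarks.
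A landmark is most informative when it is an ancestor of many nodes, but not of nearly all.
Such nodes arrive around time $T$, so they are rare.
Algorithm~\ref{alg:main} draws $m$ random nodes and finds all of their ancestors.
We call the resulting set $P$ the \emph{pool}.

The algorithm then runs in stages with budgets $K=1,2,4,\dots$
A node is \emph{solved} once its set of essential parents has been certified to be complete.
Stage $K$ samples a set $S$ of about $K$ landmarks from the pool.
The \emph{signature} of a node $v$ is $\sig(v)=S\cap\An(v)$, and its \emph{score} is $|\sig(v)|$.
Only unsolved nodes pay for their signatures, since the signature of a solved node follows from those of its essential parents.

Every proper ancestor of $x$ belongs to the set of \emph{candidates}
\[
C(x)=\{v\ne x:\ \sig(v)\subseteq\sig(x)\}.
\]
This set is usually far larger than $K$, because a node with few ancestors is rarely excluded by a landmark.
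We therefore query only the candidates of highest score.
Let $\tau\ge0$ be the least integer such that at most $K$ candidates have score at least $\tau$, and let the \emph{shortlist} $L(x)$ consist of those candidates.
Algorithm~\ref{alg:parents} extracts the lowest ancestors of $x$ in $L(x)$.
Scores never decrease along a directed path, so these ancestors are essential parents.
Node $x$ becomes solved if $d$ of them are found, or if the shortlist contains every candidate.

\begin{lemma} \label{lem:correct}
On every directed acyclic graph of indegree at most $d$, Algorithm~\ref{alg:parents} returns exactly the essential parents of $x$ that lie in $L(x)$, using at most $(2d+1)K$ queries.
Algorithm~\ref{alg:main} always reconstructs such a graph, in polynomial time.
\end{lemma}

The main difficulty is to show that the parents of most nodes reach the shortlist early.
A candidate avoids all the landmarks that avoid $x$.
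We show that $k$ such landmarks eventually become ancestors of almost all arriving nodes, at a time $s$ of about $nk^{-1/\kappa}$.
Many nodes escape the landmarks, but very few of them have substantially more ancestors than a node that arrives at time $s$ (Lemma~\ref{lem:escape}).
When $\gamma d_0\ge1$, only about $k$ of them do.
A typical parent that arrives well after time $s$ therefore outscores all but a few candidates.
This argument does not depend on outdegrees, which is why it applies to graphs with hubs.

\begin{theorem} \label{thm:upper}
There are constants $c_0,c_1$, depending only on $\gamma$ and the law of $D$, such that the following holds in the growth model.
With $m=\lceil\log^{c_0}n\rceil$, Algorithm~\ref{alg:main} asks at most $N\log^{c_1}n$ queries, with probability $1-n^{-\omega(1)}$.
\end{theorem}

\section{Lower Bound and Extensions} \label{sec:extensions}

In this section, we show that our algorithm is optimal up to polylogarithmic factors.
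We then turn to preferential attachment, partial recovery and noise.

\subsection{Lower Bounds}

Consider a childless node $x$, and let $A$ be the set of ancestors supplied by its first $d-1$ picks.
Suppose that its last pick is a node $u\notin A$ whose parents all lie in $A$.
Then the edge $(u,x)$ affects only the single answer $Q(u,x)$, as in the worst-case example of~\cite{JR}.
Random graphs contain such edges, and there are about $\Phi$ possible positions for each.
Any node that appears to have only $d-1$ parents could be hiding one.
There are about $nq$ such nodes if $d_0=d$, and linearly many otherwise.

\begin{theorem} \label{thm:lower}
There is a constant $c_2$, depending only on $\gamma$ and the law of $D$, such that any \emph{randomized} algorithm that asks at most $N/\log^{c_2}n$ queries reconstructs the graph of the growth model with probability $o(1)$.
If $d_0=d$, the same is true of any algorithm that asks $o(n\log n)$ queries.
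Both claims hold even if the weights and the arrival order are known.
\end{theorem}

\subsection{Preferential Attachment}

Lemma~\ref{lem:polya} transfers both bounds to preferential attachment.

\begin{theorem} \label{thm:pa}
Fix $d\ge2$ and $\alpha>0$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for preferential attachment, with probability $1-o(1)$ in Theorem~\ref{thm:upper}, and with
\[
N=n^{2-\frac{\min\{d+2\alpha,\ (d+1)\alpha\}}{d(\alpha+1)}}.
\]
In particular, near-linear reconstruction is possible if and only if $d=2$ and $\alpha\ge2$.
\end{theorem}

For $d=2$, the Barab\'asi--Albert rule lies exactly at the threshold.
For $d\ge3$, the exponent is not monotone in $\alpha$, and it is smallest at $\alpha=d/(d-1)$.
Moderate hubs help, since they make ancestor sets smaller.
Larger hubs hurt, since many late nodes then have all their parents in a typical ancestor set.

\subsection{Recovering Almost All Edges}

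The superlinear exponents disappear if a few edges may be missed.

\begin{theorem} \label{thm:partial}
Consider the growth model or preferential attachment, and fix $b>0$.
Stop Algorithm~\ref{alg:main} after a suitable stage $K=\log^{\O(1)}n$.
Then every reported edge is an edge of the graph.
With probability $1-o(1)$, the algorithm has asked at most $n\log^{\O(1)}n$ queries and has missed at most $n/\log^bn$ edges, transitive edges included.
\end{theorem}

\subsection{Noisy Queries}

Suppose that every call to the oracle is flipped independently with a fixed probability below $1/2$.
As in~\cite{WH}, a majority of $\O(\log n)$ calls is correct for all pairs with high probability.
Conversely, an algorithm with exact queries can simulate the noise.
Thus, the exponents above are unchanged, although the output is now correct only with high probability.

\section{Concluding Remarks}

We did not optimize the logarithmic factors, and we do not know whether $\O(n\log n)$ queries suffice for uniform attachment with $d=2$.
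Our analysis also needs at least two picks per node.
It would be interesting to find the exponent when some nodes make a single pick, or when the number of picks is unbounded.
Duplication models, in which a new node copies the parents of an earlier one, are another natural target.

\clearpage
\appendix

\section{Detailed Algorithms} \label{sec:algorithms}

We first give the main algorithm.

\begin{algorithm}[H]
\caption{Reconstruct graph}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} node set $V$, indegree bound $d$, sample size $m\ge1$
\STATE Draw $y_1,\dots,y_m\in V$ independently and uniformly
\STATE $P\leftarrow\{u\in V: Q(u,y_i)=1\text{ for some }i\}$
\STATE Mark every node as unsolved, and set $K\leftarrow1$
\WHILE{some node is unsolved}
  \STATE Form $S$ by keeping each node of $P$ independently with probability $\min\{1,K/|P|\}$
  \STATE For each unsolved $x$, set $\sig(x)\leftarrow\{u\in S:Q(u,x)=1\}$
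  \STATE For each solved $v$, recursively set $\sig(v)\leftarrow(S\cap\{v\})\cup\bigcup_{p\in\pa(v)}\sig(p)$
  \FOR{each unsolved $x$}
    \STATE Compute the candidates $C(x)$ and the shortlist $L(x)$, as in Section~\ref{sec:algorithm}
    \STATE $\pa(x)\leftarrow$ \textbf{Find parents}$(x,L(x))$
    \STATE Mark $x$ as solved if $|\pa(x)|=d$ or $L(x)=C(x)$
  \ENDFOR
  \STATE $K\leftarrow2K$
\ENDWHILE
\STATE \textbf{Output:} the edges $(p,x)$ with $p\in\pa(x)$
\end{algorithmic}
\end{algorithm}

The next subroutine extracts the essential parents from a shortlist.

\begin{algorithm}[H]
\caption{Find parents}
\label{alg:parents}
\begin{algorithmic}[1]
\STATE \textbf{Input:} node $x$, shortlist $L$
\STATE $Z\leftarrow\{v\in L:Q(v,x)=1\}$, and parents $\leftarrow\emptyset$
\WHILE{$Z\ne\emptyset$}
  \STATE Let $p$ be any node of $Z$
  \STATE For each $v\in Z$ in turn, set $p\leftarrow v$ if $Q(p,v)=1$
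  \STATE Add $p$ to parents, and delete from $Z$ every $v$ with $Q(v,p)=1$
\ENDWHILE
\STATE \textbf{Output:} parents
\end{algorithmic}
\end{algorithm}

\section{Detailed Proofs} \label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:polya}}

\begin{proof}
Let $b_v=(v-1)(\alpha+d)$.
Let $\beta_1=1$, and let $\beta_v\sim\mathrm{Beta}(\alpha,b_v)$ be independent for $v\ge2$.
Put $W_v=\prod_{u=2}^v(1-\beta_u)^{-1}$ and $w_v=\beta_vW_v$.
The $W_v$ are the partial sums of the $w_v$, and $w_v/W_{t-1}=\beta_v\prod_{v<u<t}(1-\beta_u)$.

Fix a sequence of picks.
Let $i_v$ count the picks of $v$, and let $j_v$ count the picks made by nodes after $v$ that land before $v$.
With $(z)_j$ denoting the rising factorial, the growth model with these random weights gives this sequence probability
\[
\prod_{v=1}^{n-1}\E\big[\beta_v^{i_v}(1-\beta_v)^{j_v}\big]
=\prod_{v=1}^{n-1}\frac{(\alpha)_{i_v}(b_v)_{j_v}}{(\alpha+b_v)_{i_v+j_v}}
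=\prod_{v=1}^{n-1}\frac{(\alpha)_{i_v}}{(\alpha+b_v)_d}.
\]
The product telescopes because $i_v+j_v=d+j_{v+1}$, $\alpha+b_v+d=b_{v+1}$ and $j_1=j_n=0$.
The right-hand side is the probability of the sequence under preferential attachment.

The independent variables $-\log(1-\beta_v)$ have mean $\gamma/v+\O(v^{-2})$ and variance $\O(v^{-2})$.
Hence $\log W_t-\gamma\log t$ converges almost surely.
The Beta density gives $\P[\beta_v>C(\log v)/v]=\O(v^{-2})$ for a large constant $C$.
The Borel--Cantelli lemma now gives the required bound on $w_v$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:correct}}

\begin{proof}
Assume inductively that all solved nodes have their correct essential parents, so that all signatures are correct.
The initial set $Z_0$ of Algorithm~\ref{alg:parents} consists of all proper ancestors of $x$ with score at least $\tau$.
If $v\in Z_0$, then every inner node of a path from $v$ to $x$ is also in $Z_0$.
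Thus, the nodes of $Z_0$ without a proper descendant in $Z_0$ are exactly the essential parents in $L(x)$.

During a scan, $p$ only moves to its own descendants.
If the final $p$ had a proper descendant $v\in Z$, the scan would have moved to $v$ when visiting it, and could not have returned.
Nor does $p$ have a descendant in $Z_0\setminus Z$, since it would have been deleted along with that descendant.
So each iteration finds an essential parent, and deletes no other essential parent.
There are at most $d$ iterations, each of at most $2K$ queries.

Either condition for marking $x$ as solved implies that no essential parent is missing.
Finally, $L(x)=C(x)$ once $K\ge n$.
\end{proof}

\subsection{Properties of the Growth Model}

Let $\ell=\log n$ be the natural logarithm, and let $n$ be large.
The letter $C$ denotes constants that depend only on $\gamma$ and the law of $D$, and that may change between occurrences.
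We write $f\lesssim g$ if $f\le\ell^Cg$.
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$.
All such bounds below are uniform, so we may intersect polynomially many of these events.
Times are rounded to integers.

Write $w(A)=\sum_{v\in A}w_v$, and scale the weights so that $W_t/t^\gamma\to1$.
Call $v$ \emph{solid} if $w_v\ge\frac\gamma4v^{\gamma-1}$.
Regularity implies the following.
\begin{itemize}
\item[(W1)] $w_v\le\ell^2W_s/s$ whenever $s\le v\le n$.
\item[(W2)] $w(A)\lesssim|A|^\gamma$ for all $A\subseteq[n]$, and $\sum_{t\le n}1/W_t\lesssim n^{1-\gamma}$.
\item[(W3)] For $\ell\le a\le n/2$, the interval $(a,2a]$ contains at least $a/\ell^2$ solid nodes.
\end{itemize}
For (W3), the interval has weight $(2^\gamma-1+o(1))a^\gamma\ge\frac\gamma2a^\gamma$.
Its non-solid nodes contribute at most $\frac\gamma4a^\gamma$, and each node has weight $\O(\ell a^{\gamma-1})$.

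We use the following form of the Chernoff bound.
Let $X_1,X_2,\ldots\in[0,b]$ be adapted to a filtration, with conditional means $\bar X_1,\bar X_2,\dots$, and let $\varepsilon\in(0,1]$.
With probability at least $1-2e^{-\lambda}$,
\begin{equation} \label{eq:chernoff}
\Big|\sum_{i\le t}X_i-\sum_{i\le t}\bar X_i\Big|\le\varepsilon\sum_{i\le t}\bar X_i+\frac{b\lambda}\varepsilon\qquad\text{for all }t.
\end{equation}
Indeed, the conditional mean of $e^{\pm\varepsilon X_i/b}$ is at most $e^{(\pm\varepsilon+\varepsilon^2)\bar X_i/b}$, and the maximal inequality for nonnegative supermartingales applies.

Our first lemma bounds all ancestor sets.

\begin{lemma} \label{lem:ancestors}
W.o.p., $|\An(v)|\lesssim v^\nu$ for all $v\le n$.
Moreover, w.o.p.\ the number of nodes that have two picks $u,u'$ with $u\in\An(u')$ is $\lesssim nq$.
\end{lemma}

\begin{proof}
Fix $v\ge2$, and let $a=\lfloor v^\nu\rfloor$ and $p_t=w_t/W_t$.
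Explore $\An(v)$ from later nodes to earlier ones.
A pick that is known to land in $[t]$ is a \emph{particle} at position $t$.
With probability $p_t$ it hits $t$ and splits into $D$ particles at position $t-1$.
Otherwise, it moves to position $t-1$.
In the graph, only one of several particles that hit the same node has offspring.
Giving them all independent offspring yields a branching process that dominates the exploration.
Let $Y$ be its number of particles at position $a$, starting from $d$ particles at position $v-1$.
Each split increases the population, so $|\An(v)|\le1+a+Y$ under this coupling.

Let $h_a=(W_a/W_v)^{\mu-1}/\ell^2$.
Let $1+h_t$ be the generating function, evaluated at $1+h_a$, of the progeny at position $a$ of one particle at position $t$.
As long as $h_{t-1}\le1$,
\[
h_t=(1-p_t)h_{t-1}+p_t\big(\E(1+h_{t-1})^D-1\big)\le h_{t-1}\big(1+p_t(\mu-1+Ch_{t-1})\big).
\]
We have $\sum_{a<t\le v}p_t\le\log(W_v/W_a)=\O(\ell)$.
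By induction, $h_t\le h_a(W_v/W_a)^{\mu-1+C/\ell}\le1/\ell$ for all $t\le v$.
Hence $\E(1+h_a)^Y\le2^d$.
By Markov's inequality, w.o.p.\ $Y\le\ell^2/h_a\lesssim(v/a)^\kappa\lesssim v^\nu$.

Given the earlier nodes, node $x$ has two picks as in the statement with probability at most $d^2\max_{v<x}w(\An(v))/W_{x-1}$.
By the first claim and (W2), w.o.p.\ these probabilities sum to $\lesssim T^\gamma n^{1-\gamma}=nq$.
Now apply~\eqref{eq:chernoff}.
\end{proof}

Next, we show that descendant sets grow at the expected rate.
From now on, $c=1/128$.

\begin{lemma} \label{lem:growth}
Let $R\subseteq[s]$ and $Y\subseteq[n]$, and fix the picks of all nodes in $[s]\cup Y$.
Put $\rho_t=w(\De(R)\cap[t])/W_t$ and $g_t=\rho_s(t/s)^\kappa$.
Suppose that $\rho_s\ge\ell^7/s$ and $w(Y)\le W_s/\ell^2$.
Then, w.o.p.\ over the other picks, for all $t\in[s,n]$ we have $\rho_t\gtrsim\min\{1,g_t\}$, and $\rho_t\ge1-c$ whenever $g_t\ge\ell^C$.
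\end{lemma}

\begin{proof}
Let $\delta=1/\ell$.
Since $s\ge\ell^7$, (W1) lets us divide $[s,n]$ into epochs $(t,t']$ with $W_{t'}=(1+\delta')W_t$ and $\delta'\in[\delta,2\delta]$, followed by one incomplete epoch.
Let $f(\rho)=1-\E(1-\rho)^D$.
This function is concave, with $f(0)=0$ and $f(\rho)\le d\rho$.

Given the nodes up to $t$, each node of $(t,t']\setminus Y$ independently picks some member of $\De(R)\cap[t]$, with probability at least $f(\rho_t/(1+\delta'))\ge(1-2\delta)f(\rho_t)$.
These nodes have total weight at least $(\delta'-\delta^2)W_t$.
Apply~\eqref{eq:chernoff} with $b=\ell^2W_s/s$, $\lambda=\ell^2$ and $\varepsilon=\delta$.
The additive error is $\ell^5W_s/s\le\delta^2\rho_sW_s\le\delta^2\rho_tW_t$.
Thus, w.o.p., every complete epoch satisfies $(1+\delta')\rho_{t'}\ge\rho_t+\delta'f(\rho_t)-\O(\delta^2)\rho_t$, and so
\[
\log\frac{\rho_{t'}}{\rho_t}\ge\Big(\frac{f(\rho_t)}{\rho_t}-1-\O(\delta)\Big)\log\frac{W_{t'}}{W_t}.
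\]

While $\rho_t\le\delta$, the bracket is at least $\mu-1-\O(\delta)$.
Since $\log(W_n/W_s)=\O(\ell)$, we have $\rho_t=\Omega(g_t)$ at the ends of epochs until $\rho_t$ exceeds $\delta$.
Whenever $\rho_t\le1-c/2$, the bracket is at least $c/4$, because $f(\rho)\ge\rho(2-\rho)$.
So $\rho_t$ climbs from $\delta$ to $1-c/2$ while $W_t$ grows by a factor of $\O(\ell^{4/c})$.
Finally, $\rho_t$ cannot fall by more than a factor of $1+2\delta$ within an epoch.
In particular, once it has exceeded $1-c/2$ at the end of an epoch, it stays above $(1-c/2)/(1+2\delta)^2\ge1-c$.
Both claims follow.
\end{proof}

The next lemma is the key to the shortlist.
It describes the nodes that escape a set of landmarks, and it holds for all sets of landmarks at once.
Let $H(s)=\max\{1,(n/s)^{1-\gamma d_0}\}$, so that $\Phi=TH(T)$.

\begin{lemma} \label{lem:escape}
W.o.p., the following holds for all $s\le n$ and all $R\subseteq[s]$ with $1\le|R|\le s/\ell^5$.
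Let $U=[n]\setminus\De(R)$.
If $w(U\cap[s])\le cW_s$, then:
\begin{enumerate}
\item[(i)] $w(U)\le W_s$, and the number of picks that land in $U$ is $\lesssim n^{1-\gamma}s^\gamma$;
\item[(ii)] $|U|\lesssim sH(s)$;
\item[(iii)] all but $\lesssim|R|H(s)$ nodes $v\in U$ satisfy $|\An(v)|\lesssim s^\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$ and $R$, and condition on a graph on $[s]$ that satisfies the hypothesis.
A node $t>s$ is in $U$ exactly when all of its picks are in $U$.
Put $\lambda=|R|\ell^2$ and $\Psi=cs/(4\ell^2\lambda)$, so that $1\le\Psi\le n$.
For $t\notin U$ let $\psi(t)=0$, and for $t\in U$ let
\[
\psi(t)=1\quad\text{if }t\le s,\qquad
\psi(t)=\min\Big\{\Psi,\ 2\prod_{\text{picks }p\text{ of }t}\psi(p)\Big\}\quad\text{if }t>s.
\]
Let $F_t=\sum_{v\le t}w_v\psi(v)$, so that $F_s\le cW_s$.
The picks of $t$ are independent.
Hence, if $F_{t-1}\le2cW_s$, the conditional mean of $\psi(t)$ is at most
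\[
2\,\E\big[(F_{t-1}/W_{t-1})^D\big]\le2(2cW_s/W_{t-1})^{d_0}=:\mu_t,
\]
where the expectation is over $D$.
Since $W_t\le2W_{t-1}$ and $d_0\ge2$,
\[
\sum_{t>s}w_t\mu_t\le2(4cW_s)^{d_0}\int_{W_s}^\infty z^{-d_0}\,dz\le32c^2W_s=\frac c4W_s.
\]
Apply~\eqref{eq:chernoff} to the variables $w_t\psi(t)$, with $\varepsilon=1$ and $b=\Psi\ell^2W_s/s$.
Here $b\lambda=cW_s/4$.
By induction on $t$, we get $F_t\le cW_s+cW_s/2+cW_s/4\le2cW_s$ for all $t$.
In particular, $w(U)\le W_s$.
A pick of a node $t>s$ therefore lands in $U$ with conditional probability at most $W_s/W_{t-1}$.
There are at most $ds$ earlier picks, and $\lambda\le s$.
So a second application of~\eqref{eq:chernoff}, together with (W2), proves (i).

A third application, to the variables $\psi(t)$, gives
\[
\sum_{s<t\le n}\psi(t)\le2\sum_{s<t\le n}\mu_t+\Psi\lambda\lesssim s+\sum_{s<t\le n}(s/t)^{\gamma d_0}\lesssim sH(s).
\]
This proves (ii).
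It also shows that $\lesssim sH(s)/\Psi\lesssim|R|H(s)$ nodes $t>s$ have $\psi(t)=\Psi$.

Consider any other node $v\in U$ with $v>s$.
The function $\psi$ does not decrease along paths in $U$, so the cap $\Psi$ is not active at any ancestor of $v$.
Unfolding the product shows that $v$ has at most $\log_2\psi(v)\le\log_2n$ ancestors later than $s$.
Each remaining ancestor lies in $\An(u)$ for one of at most $d\log_2n$ nodes $u\le s$.
Lemma~\ref{lem:ancestors} now gives (iii), and it also covers the nodes $v\le s$.

Apart from the event of Lemma~\ref{lem:ancestors}, the failure probability summed over $s$ and $R$ is at most $n\sum_{j\ge1}6n^je^{-j\ell^2}=n^{-\omega(1)}$.
\end{proof}

We now find many influential nodes at each early time scale.

\begin{lemma} \label{lem:influential}
W.o.p., for every integer $a\in[\ell^{11},n^{(1+\nu)/2}]$ there is a set $I_a$ of at least $a/\ell^{11}$ solid nodes in $(a,2a]$ such that:
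\begin{enumerate}
\item[(i)] every $v\in I_a$ has $w(\De(\{v\}))\gtrsim n^\gamma\min\{1,(T/a)^{1+\kappa}\}$;
\item[(ii)] the set $B_a$ of nodes with fewer than $|I_a|/2$ ancestors in $I_a$ has weight $\lesssim a^{\gamma/\nu}$, and it receives $\lesssim n^{1-\gamma}a^{\gamma/\nu}$ picks.
\end{enumerate}
\end{lemma}

\begin{proof}
By (W3), we can fix at least $a/\ell^{11}$ disjoint groups of $\lceil\ell^8\rceil$ solid nodes in $(a,2a]$.
Each group satisfies the hypothesis of Lemma~\ref{lem:growth} at time $2a$, with $Y=\emptyset$.
So its descendants have relative weight $\rho_t\gtrsim1/a$ at all later times.
Let $s=\ell^Ca$ for a large $C$.
By the pigeonhole principle, each group has a member $v$ with $w(\De(\{v\})\cap[s])/W_s\ge\ell^7/s$.
Let $I_a$ contain one such member of each group.

The set $I_a$ is determined at time $s$.
Apply Lemma~\ref{lem:growth} again to each $\{v\}\subseteq I_a$, starting from time $s$.
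Now $g_t\gtrsim t^\kappa/a^{1+\kappa}$.
Taking $t=n$ proves (i), because $n^\kappa=T^{1+\kappa}$.

For (ii), let $s'=\ell^Ca^{1/\nu}$ for a large $C$.
If $s'>n$, the claim is trivial.
Otherwise $\rho_{s'}\ge1-c$ for each $v\in I_a$.
Then Lemma~\ref{lem:escape}(i) gives the two stated bounds for each of the sets $[n]\setminus\De(\{v\})$.
Every node of $B_a$ lies in at least half of these sets, so averaging over $v$ proves (ii).
\end{proof}

For the rest of the paper, fix a number $M_0=\ell^CT\ge T$ that w.o.p.\ bounds the size of every ancestor set.
Let $T_1=\lceil5d\ell^{11}M_0\rceil$.
Then $T_1\lesssim T$ and $|I_{T_1}|\ge5dM_0$.

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:influential}(i) and (W2), every node of every $I_a$ with $a\le T_1$ has $\gtrsim n$ descendants.
Choose $c_0$ so that w.o.p.\ each of these nodes has a descendant among $y_1,\dots,y_m$.
Then, w.o.p.,
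\begin{equation} \label{eq:pool}
I_a\subseteq P\quad\text{for all }a\in[\ell^{11},T_1],\qquad\text{and}\qquad|P|\le mM_0\lesssim T.
\end{equation}

For the analysis, draw the landmark sets of all stages $K\le2n$, and define $C(x)$ and $L(x)$ for every node, solved or not.
For $1\le k\le T$, let
\[
t_k=nk^{-1/\kappa},\qquad \sigma=\max\{1,\ 1+(1-\gamma d_0)/\kappa\}.
\]
Note that $t_k\ge t_T=T$, that $kH(t_k)=k^\sigma$, and that $T^\sigma=\Phi$.

\begin{lemma} \label{lem:stage}
There is a constant $c_3$ such that w.o.p.\ the following holds for all positive integers $k\le T$ and all stages $K\ge\ell^{c_3}k^\sigma$.
All but $\lesssim nk^{-1/(\mu-1)}$ nodes $x$ have all their parents in $L(x)$.
If $k=\lfloor T\rfloor$, then $L(x)=C(x)$ for every $x$.
\end{lemma}

\begin{proof}
We may assume that $k$ exceeds any fixed power of $\ell$ required below, since otherwise the first claim is trivial and $k\ne\lfloor T\rfloor$.
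By~\eqref{eq:pool}, if $c_3$ is large then the sampling rate $r=\min\{1,K/|P|\}$ is at least $k/T$.
Fix a node $x$.

\emph{Step 1: landmarks that avoid $x$.}
The set $P\setminus\An(x)$ contains at least $|I_{T_1}|-M_0\ge4T$ solid nodes of $(T_1,2T_1]$.
So w.o.p.\ $S\setminus\An(x)$ contains at least $k$ solid nodes of this interval.
Let $R$ consist of the earliest $k$ of them.

Condition on $y_1,\dots,y_m$, on $S$, and on the set $Y=P\cup\An(x)$ together with the picks of its nodes.
This determines $R$.
The set $Y$ is found by following picks backwards from $x,y_1,\dots,y_m$, so the picks of all other nodes keep their independent laws.
By (W2), there is a time $s_0=\ell^CT\ge2T_1$ with $w(Y)\le W_{s_0}/\ell^2$.
Also $w(R)/W_{s_0}\gtrsim k/T$, and so $w(R)/W_{s_0}\ge\ell^7/s_0$ for large $k$.
Lemma~\ref{lem:growth} applies from time $s_0$, with
\[
g_t\gtrsim(k/T)(t/T)^\kappa=(t/t_k)^\kappa.
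\]
Let $s=\ell^Ct_k$ for a large $C$, and let $U=[n]\setminus\De(R)$.
We have $s\le n$ because $k$ is large, and $k\le s/\ell^5$.
W.o.p., $w(U\cap[s])\le cW_s$.

\emph{Step 2: few candidates have many ancestors.}
Since $R\subseteq S\setminus\sig(x)$, we have $C(x)\subseteq U$.
Lemma~\ref{lem:escape} holds for all sets $R$ simultaneously, so it applies to ours.
By part (iii), there is a number $M=\ell^Ct_k^\nu$, with $C\ge2$, such that $\lesssim kH(s)\le k^\sigma$ candidates have more than $M$ ancestors.
For large $c_3$, there are at most $K$ such candidates.
If $k=\lfloor T\rfloor$, part (ii) gives $|C(x)|\lesssim\Phi$.
Then $|C(x)|\le K$ for large $c_3$, which proves the second claim.

\emph{Step 3: most parents have many ancestors in the pool.}
Let $a=\lceil24\ell^{11}M\rceil$.
Since $t_k^\nu=Tk^{-1/(1+\kappa)}$ and $k$ is large, we have $a\le T$.
By~\eqref{eq:pool}, every node outside $B_a$ has at least $12M$ ancestors in $P$.
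Moreover, $rM\ge(k/T)\,\ell^2t_k^\nu\ge\ell^2$.
Apply~\eqref{eq:chernoff} to the choice of $S$, with $\lambda=\ell^2$.
W.o.p., every node with at most $M$ ancestors has score at most $3rM$, and every node outside $B_a$ has score at least $4rM$.

By Step 2, at most $K$ candidates have score above $3rM$, so all of them are in $L(x)$.
In particular, $L(x)$ contains every parent of $x$ outside $B_a$.
By Lemma~\ref{lem:influential}(ii), the number of nodes with a parent in $B_a$ is
\[
\lesssim n^{1-\gamma}a^{\gamma/\nu}\lesssim n^{1-\gamma}t_k^\gamma=nk^{-1/(\mu-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The pool costs $mn\lesssim n\le N$ queries.
W.o.p.\ $|S|\lesssim K$ in every stage.
By Lemma~\ref{lem:correct}, stage $K$ then costs $\lesssim K$ queries per unsolved node.
By Lemma~\ref{lem:stage}, the last stage has $K\lesssim T^\sigma=\Phi$.
The total is thus $\lesssim n\Phi$, which settles the case $d_0<d$.

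Now let $d_0=d$.
Consider a stage $K$ that is not the last one, and let $k\le T$ be the largest positive integer with $K\ge\ell^{c_3}k^\sigma$.
If there is no such $k$, then $K\lesssim1$ and the next stage costs $\lesssim n$.
Otherwise, $K\lesssim k^\sigma$.

A node $x$ is solved by the end of stage $K$ if its $d$ picks are distinct, pairwise incomparable, and in $L(x)$.
Note that $q=T^{-1/(d-1)}\le k^{-1/(d-1)}$.
By Lemmas~\ref{lem:ancestors} and~\ref{lem:stage}, $\lesssim nk^{-1/(d-1)}$ nodes remain unsolved.
Since $\sigma\ge1\ge1/(d-1)$, the cost of the next stage is
\[
\lesssim nk^{\sigma-1/(d-1)}\le nT^{\sigma-1/(d-1)}=nq\Phi.
\]
There are $\O(\ell)$ stages, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
By fixing its random bits, we may assume that the algorithm is deterministic.
Let $h=\lfloor n/2\rfloor$.

\emph{Step 1: positions for a hidden edge.}
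Take $a=T/\ell^C$, with $C$ so large that $2a\le T$ and w.o.p.\ $w(B_a)\le W_h/2$.
A node $v\notin B_a$ has $\gtrsim a$ solid ancestors in $(a,2a]$.
Hence $w(\An(v)\cap[T])\ge T^\gamma/\ell^{C'}$ for some constant $C'$.
Call $v\le h$ \emph{rich} if it satisfies this inequality.
W.o.p., the rich nodes carry at least half of the weight of $[h]$.

Let $J=(j,2j]$, where $j=T_1$ if $\gamma d_0\ge1$, and $j=\lfloor n/4\rfloor$ otherwise.
Fix a tuple of $d-1$ nodes of $[h]$, and let $A$ be the union of their ancestor sets.
Let $F(A)$ be the set of solid nodes of $J\setminus A$ whose parents all lie in $A$.
Condition on $A$ and on the picks of its nodes.
Suppose that the first node of the tuple is rich and that $|A|\le dM_0$.
By (W3), $J\setminus A$ contains at least $j/(2\ell^2)$ solid nodes.
Each of them independently makes $d_0$ picks, all in $A$, with probability $\gtrsim(T/j)^{\gamma d_0}$.
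For either choice of $j$ we have $j(T/j)^{\gamma d_0}\gtrsim\Phi$, and $\Phi$ is a positive power of $n$.
Thus there is a number $f\gtrsim\Phi$ such that, w.o.p., $|F(A)|\ge f$ for every tuple whose first node is rich.

Let $\xi=q$ if $\gamma d_0\ge1$, and $\xi=q^{d_0}$ otherwise.
Every $u\in F(A)$ is a solid node of $J$, and so
\begin{equation} \label{eq:needle}
w_u/W_n\gtrsim\xi/\Phi.
\end{equation}
From now on, fix a graph on $[h]$ in which ancestor sets have size at most $M_0$, rich nodes carry half of the weight, and the above bound on $|F(A)|$ holds.

\emph{Step 2: independent hidden variables.}
Let $X$ be the set of nodes in $(h,n]$ that have no child and make at least $d-1$ picks, all in $[h]$.
At least half of the nodes of $(h,n]$ have weight $\O(n^{\gamma-1})$, and each of these is in $X$ with probability $\Omega(1)$.
Changing the picks of one node changes $|X|$ by at most $2d+1$.
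By the bounded differences inequality, w.o.p.\ $|X|=\Omega(n)$.

Reveal to the algorithm the set $X$, all picks of nodes outside $X$, and the first $d-1$ picks of each $x\in X$.
Let $A_x$ be the union of the ancestor sets of these $d-1$ picks.
Let $z_x\in[h]$ be the last pick of $x$ if it makes $d$ picks, and let $z_x=\bot$ otherwise.

Changing the value of $z_x$ within $[h]\cup\{\bot\}$, or the values of the first $d-1$ picks within $[h]$, does not change $X$.
So, given $X$ and the picks outside $X$, all these variables are independent.
Each of the first $d-1$ picks equals $u$ with probability $w_u/W_h$, and
\begin{equation} \label{eq:prior}
\P[z_x=u]\ge\P[D=d]\,\frac{w_u}{W_n},\qquad\P[z_x=\bot]\ge\P[D=d-1].
\end{equation}
Nodes of $X$ have no children.
Therefore, a query with target $x\in X$ depends on no hidden variable other than $z_x$, and every other query has a known answer.
It follows that the $z_x$ remain independent given any transcript of the algorithm.

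\emph{Step 3: many nodes remain in doubt.}
Call $x\in X$ \emph{quiet} if its first pick is rich and $z_x\in A_x\cup\{\bot\}$.
By~\eqref{eq:prior}, the nodes of $X$ are independently quiet, with probability $\gtrsim q$ if $d_0=d$ and with probability $\Omega(1)$ otherwise.
So w.o.p.\ there are at least $N_0$ quiet nodes, for some number $N_0\gtrsim N/\Phi$.

Given the revealed data and the transcript, call $x\in X$ \emph{open} if three conditions hold:
its first pick is rich, all answers with target $x$ agree with $\An(x)=A_x\cup\{x\}$, and at most $f/2$ queries have target $x$.
Choose $c_2$ so that $N/\ell^{c_2}\le N_0f/4$.
Then at most $N_0/2$ nodes are the target of more than $f/2$ queries.
Every other quiet node is open, so w.o.p.\ at least $N_0/2$ nodes are open.

Fix revealed data and a transcript with at least $N_0/2$ open nodes, and let $x$ be open.
At least $f/2$ nodes $u\in F(A_x)$ have not been queried against $x$.
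The value $z_x=u$ gives $\An(x)=A_x\cup\{u,x\}$, which is consistent with the transcript.
So its posterior probability is at least its prior probability.
The output specifies a single ancestor set for $x$, and hence it is wrong for all but at most one of these values.
By~\eqref{eq:needle} and~\eqref{eq:prior}, the output is wrong at $x$ with posterior probability $\gtrsim\xi$.
By independence, it is correct with posterior probability at most $\exp(-N\xi/(\Phi\ell^C))$.

It remains to check that $N\xi/\Phi$ is a positive power of $n$.
If $d_0<d$, it equals $nq$ or $\Phi$, and both are at least $T$.
If $d_0=d$, it equals
\[
nq^2=n^{\frac{1+(d-3)\gamma}{1+\kappa}}\quad\text{if }\gamma d\ge1,\qquad
nq^{d+1}=n^{\frac{1-2\gamma}{1+\kappa}}\quad\text{if }\gamma d<1.
\]
The exponent is positive unless $d=2$ and $\gamma=1$.
In that case $N=n$, and the claim follows from the next step.

\emph{Step 4: the bound $n\log n$.}
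Let $d_0=d$, so that $\P[z_x=u]=w_u/W_h$.
If $z_x\notin A_x$, then $z_x$ is the latest node of $\An(x)\setminus(A_x\cup\{x\})$, so it is determined by $\An(x)$.
By (W2), every possible value of $\An(x)$ therefore has probability $\lesssim q=n^{-\Omega(1)}$.
Since $|X|=\Omega(n)$, any fixed output is correct with probability $e^{-\Omega(n\log n)}$, given the revealed data.
An algorithm that asks $o(n\log n)$ queries has only $2^{o(n\log n)}$ possible outputs, so it succeeds with probability $o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pa}}

\begin{proof}
Condition on the weights of Lemma~\ref{lem:polya}.
Theorems~\ref{thm:upper} and~\ref{thm:lower} apply to almost every weight sequence, with constants $c_0,c_1,c_2$ that do not depend on the sequence.
The conditional probability of exceeding the upper bound tends to zero, and so does the conditional probability of succeeding below the lower bound.
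By dominated convergence, the same holds without conditioning.

With $\gamma=\alpha/(d+\alpha)$ we have $1+\kappa=d(\alpha+1)/(d+\alpha)$, and~\eqref{eq:N} gives the stated value of $N$.
Its exponent can be rewritten as
\[
1+\frac{\max\{(d-2)\alpha,\ d-\alpha\}}{d(\alpha+1)},
\]
which equals $1$ exactly when $d=2$ and $\alpha\ge2$, and exceeds $1$ otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:partial}}

\begin{proof}
Let $k=\lceil\ell^{b'}\rceil$ for a large constant $b'$.
Stop after the first stage with $K\ge\ell^{c_3}k^\sigma$, and report the current sets $\pa(x)$.
W.o.p.\ this takes $n\ell^{\O(1)}$ queries.
By Lemma~\ref{lem:correct}, all reported edges are correct.
Also, all parents of $x$ are reported if they are pairwise incomparable and lie in $L(x)$.
By Lemmas~\ref{lem:ancestors} and~\ref{lem:stage}, w.o.p.\ this fails for $\lesssim nq+nk^{-1/(\mu-1)}$ nodes.
Each of them has at most $d$ parents, so for large $b'$ at most $n/\ell^b$ edges are missed.
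The claim for preferential attachment follows by conditioning on the weights, as in the previous proof.
\end{proof}

\end{document}
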